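# A Short Proof of the Discretization Error Bound for Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier neural operator (FNO) is specified as a map between function spaces but is evaluated on a grid. Lanthaler, Stuart and Trautner proved that, for inputs in $H^s(\mathbb T^d)$ with $s>d/2$ and a grid of spacing $1/N$, the two versions differ by $O(N^{-s})$ in a discrete $L^2$ norm. Their main technical step carries a Sobolev norm through the layers by means of Moser's composition inequality. We give a shorter, self-contained proof that replaces this step by one pointwise inequality and a linear recursion. The same argument yields the rate $N^{-s}$ in the uniform norm. Its constant is at most exponential in the depth and is independent of the mode cutoff, the widths and the biases.

## 1 Introduction

Operator learning uses data to approximate maps between function spaces, such as solution maps of partial differential equations. The FNO [11] does this with layers that add a trainable convolution to a pointwise affine map and then apply an activation. The convolution is defined through Fourier coefficients, which an implementation must replace by sums over a grid. If $\Psi^\dagger$ is the target map, $\Psi$ the continuum FNO and $\Psi^N$ its implementation, then

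$$
\Psi^\dagger-\Psi^N=(\Psi^\dagger-\Psi)+(\Psi-\Psi^N).
$$

The second term is the *discretization error*. Lanthaler, Stuart and Trautner [10, Theorem 3.2] showed that it is of order $N^{-s}$ for inputs in $H^s$.

The error committed in one layer is controlled by a classical aliasing estimate, so the difficulty is to show that the hidden states remain regular. In [10] this is done with Moser's inequality [12], which is derived from Faà di Bruno's formula, Hölder's inequality for multiple products and the Gagliardo–Nirenberg inequality. Since Moser's bound involves the supremum of the state, that must be tracked as well. The result is a nonlinear system of two recursions, which then has to be solved.

We track a different quantity, the *local frequency*

$$
\rho_v(x)=\max_{1\le \nu\le d,\ 1\le j\le s}|\partial_\nu^j v(x)|^{1/j}.
$$

In every term of the chain rule for $\partial^j(\sigma\circ v)$, the orders of the derivatives of $v$ add up to $j$. An activation therefore increases $\rho_v(x)$ by at most a constant factor at each point. The convolution maps $L^2$ into $L^\infty$, so it adds at most a multiple of $\|\rho_v\|_{L^{2s}}$. Thus the single number $\|\rho_v\|_{L^{2s}}$ grows by at most a fixed factor per layer, and its $s$th power controls the aliasing error. This number already records the integrability of the intermediate derivatives, which in [10] has to be recovered at each layer from Gagliardo–Nirenberg.

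### 1.1 Contributions

- **(C1)** We prove the main theorem of [10] without the Moser and Gagliardo–Nirenberg inequalities, and without any bound on the size of the hidden states. The tools are the chain rule, Parseval's identity, Cauchy–Schwarz and elementary properties of $L^p$ norms.
- **(C2)** The proof gives the rate $N^{-s}$ in the uniform norm. The rate noted in [10, Appendix E] for the maximum over the grid is $N^{-s+d/2}$.
- **(C3)** Our constant at depth $t$ is $e^{O(t)}$ and does not involve the mode cutoff $K$. The constant computed in [10, Appendix E] contains a power of $K$ whose exponent is quadratic in $t$.

Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. The appendices contain complete proofs.

### 1.2 Related work

Approximation by FNOs is studied in [8]. Aliasing in operator learning is the subject of [2], and the mismatch between resolutions is examined in [7]. Subedi and Tewari [13] bound the discretization error in learning a single linear Fourier layer. Bendahi et al. [3] extend the analysis of [10] to state space kernels, fractional regularity and nonsmooth activations, again by way of the Sobolev norms of the hidden states. Dilen et al. [5] bound derivatives of FNOs with parametric inputs in order to analyze lattice rules.

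The closest work is [10], from which we take the theorem and the splitting of each layer's error into a new part and an inherited part. The aliasing estimate, Lemma A.2, is classical; see [9] and [10, Appendix A]. Lemma 3.6 is a case of the Sobolev embedding theorem, with its usual dyadic proof.

The homogeneity of the chain rule, and the resulting exponents $2s/j$, already underlie Moser's proof [12]. Adding integrability of lower derivatives to obtain a class stable under composition is the idea behind the Adams–Frazier spaces [1, 4]. Taking the $j$th root of a component of degree $j$ is the standard way to build a homogeneous norm [6]. What we add is the observation that an entire Fourier layer, including its nonlocal term, obeys a linear bound in this quantity.

## 2 Notation

The torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ has measure one. Functions are vector-valued, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_p$ is the $L^p(\mathbb T^d)$ norm. For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For $k\in\mathbb Z^d$ put $|k|_\infty=\max_\nu|k_\nu|$, $e_k(x)=e^{2\pi i\langle k,x\rangle}$ and $\widehat v(k)=\int v\,e_{-k}\,dx$.

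As in [10], $s$ is an integer with $s>d/2$. Set

$$
\|v\|_{H^s}^2=\sum_k(1+|k|^{2s})|\widehat v(k)|^2,\qquad
|v|_s^2=\sum_k|k|_\infty^{2s}|\widehat v(k)|^2,\qquad
Z=\sum_{k\ne0}|k|_\infty^{-2s}.
$$

Then $|v|_s\le\|v\|_{H^s}$ and $1\le Z<\infty$. Cauchy–Schwarz gives $\sum_{k\neq0}|\widehat v(k)|\le Z^{1/2}|v|_s$. Hence the Fourier series of $v\in H^s$ converges absolutely and uniformly, and we identify $v$ with its sum.

The grid is $X^{(N)}=N^{-1}\{0,\dots,N-1\}^d$, and $[[N]]=\mathbb Z\cap[-N/2,N/2)$. For continuous $v$, write

$$
\mathsf{DFT}(v)(k)=N^{-d}\sum_{x\in X^{(N)}}v(x)e_{-k}(x),\qquad
\|v\|_{\ell^2}^2=\sum_{x\in X^{(N)}}|v(x)|^2 .
$$

The grid average of $e_k$ is $1$ if $k\in N\mathbb Z^d$ and $0$ otherwise. This gives the discrete Parseval identity, and with it

$$
\sum_{k\in[[N]]^d}|\mathsf{DFT}(v)(k)|^2=N^{-d}\|v\|_{\ell^2}^2\le\|v\|_\infty^2. \tag{2.1}
$$

For $v\in C^s(\mathbb T^d)$, define

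$$
\rho_v(x)=\max_{1\le \nu\le d,\ 1\le j\le s}|\partial_\nu^j v(x)|^{1/j},\qquad \Lambda(v)=\|\rho_v\|_{2s}.
$$

Since $L^p$ norms on the torus increase with $p$,

$$
\|\partial_\nu^jv\|_2\le\|\rho_v\|_{2j}^j\le\Lambda(v)^j,\qquad 1\le j\le s. \tag{2.2}
$$

**Definition 2.1 (Continuum and discretized FNO).** For $0\le t<T$, fix $W_t\in\mathbb R^{d_{t+1}\times d_t}$, $b_t\in\mathbb R^{d_{t+1}}$, an activation $\sigma_t:\mathbb R^{d_{t+1}}\to\mathbb R^{d_{t+1}}$, and matrices $P_t^{(k)}\in\mathbb C^{d_{t+1}\times d_t}$ for $k\in[[K]]^d$. The kernel operators are

$$
\mathcal K_tv=\operatorname{Re}\sum_{k\in[[K]]^d}P_t^{(k)}\,\widehat v(k)\,e_k,\qquad
\mathcal K_t^Nv=\operatorname{Re}\sum_{k\in[[K]]^d}P_t^{(k)}\,\mathsf{DFT}(v)(k)\,e_k,
$$

and the layers are

$$
\mathsf L_tv=\sigma_t(W_tv+\mathcal K_tv+b_t),\qquad
\mathsf L_t^Nv=\sigma_t(W_tv+\mathcal K_t^Nv+b_t).
$$

The lifting $\mathcal Pa=\sigma_p(W_pa+b_p)$ and the projection $\mathcal Qv=\sigma_q(W_qv+b_q)$ are layers with zero kernel. The states generated by an input $a$ are

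$$
v_0=v_0^N=\mathcal Pa,\qquad v_{t+1}=\mathsf L_tv_t,\qquad v_{t+1}^N=\mathsf L_t^Nv_t^N .
$$

The outputs are $\Psi(a)=\mathcal Qv_T$ and $\Psi^N(a)=\mathcal Qv_T^N$.

In [10] the kernel sums are taken to be real, in which case the real parts have no effect. We have defined $v_t^N$ on the whole torus. Its grid values depend only on the grid values of $a$, and they are the discrete states of [10].

## 3 Main results

The following hypotheses are implied by those of [10], which also bound the biases and require the activations to be $C^\infty$ and non-polynomial.

**Assumptions 3.1.** There are constants $B,M\ge1$ such that:

- **(A1)** Each activation $\sigma$ is $C^s$, and $|D^r\sigma(z)[h_1,\dots,h_r]|\le B|h_1|\cdots|h_r|$ for $1\le r\le s$ and all $z,h_1,\dots,h_r$.
- **(A2)** The inputs lie in $H^s(\mathbb T^d)$.
- **(A3)** $1\le K<N/2$.
- **(A4)** $s>d/2$.
- **(A5)** $W_t$, $W_p$ and $W_q$ have operator norm at most $M$, and $\sum_k\|P_t^{(k)}\|_F^2\le M^2$, for all $t$.

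For a scalar activation applied componentwise, (A1) says that $|\sigma^{(r)}|\le B$ for $1\le r\le s$, whatever the width. Below, $c$ denotes constants that depend only on $d$ and $s$.

**Theorem 3.2.** *Under Assumptions 3.1, for every $a\in H^s$ and $0\le t\le T$,*

$$
\|v_t(a)-v_t^N(a)\|_\infty\le c\,t\,(2sBM)^{s(t+1)}\,(1+\|a\|_{H^s})^s\,N^{-s}. \tag{3.1}
$$

*Consequently, if $\mathcal A_c\subset H^s$ is compact, or merely bounded, then*

$$
\sup_{a\in\mathcal A_c}N^{-d/2}\|v_t(a)-v_t^N(a)\|_{\ell^2}\le CN^{-s}, \tag{3.2}
$$

*with $C$ determined by $B,M,d,s,t$ and $\mathcal A_c$.*

Inequality (3.2) is the main theorem of [10]. The companion statement for interpolants, [10, Theorem 3.3], follows from the same estimates.

**Theorem 3.3.** *Under Assumptions 3.1, for every $a\in H^s$ and $0\le t\le T$, the trigonometric interpolant $p_t^N(a)=\sum_{k\in[[N]]^d}\mathsf{DFT}(v_t^N(a))(k)\,e_k$ satisfies*

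$$
\|v_t(a)-p_t^N(a)\|_2\le c\,(t+2)\,(2sBM)^{s(t+1)}\,(1+\|a\|_{H^s})^s\,N^{-s}.
$$

**Remark 3.4.** The projection is pointwise $BM$-Lipschitz. Hence $\|\Psi(a)-\Psi^N(a)\|_\infty$ is at most $BM$ times the right side of (3.1) with $t=T$.

The next lemma takes the place of the regularity analysis in [10, Appendices D and E].

**Lemma 3.5.** *Under Assumptions 3.1, let $\mathsf L$ be $\mathcal P$ or one of the $\mathsf L_t$, and let $v\in C^s$. Then $\mathsf Lv\in C^s$ and*

$$
\rho_{\mathsf Lv}(x)\le sBM\big(\rho_v(x)+\Lambda(v)\big)\qquad\text{for all }x\in\mathbb T^d.
$$

*In particular, $\Lambda(\mathsf Lv)\le2sBM\,\Lambda(v)$.*

The recursion is started by a bound on the input, in which the network plays no part.

**Lemma 3.6.** *Every trigonometric polynomial $a$ satisfies $\Lambda(a)\le c\,(1+|a|_s)$.*

The lemmas are proved in Appendix B, and the theorems in Appendices C and D.

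## 4 Conclusions

When regularity is measured by $\Lambda$, it obeys a linear recursion, just as the error does. Together the two recursions prove the theorem of Lanthaler, Stuart and Trautner, in the uniform norm and uniformly in the mode cutoff. Like their theorem, the argument concerns integer $s$ and activations with $s$ bounded derivatives. For fractional regularity and ReLU activations we refer to [3], and for numerical experiments to [10].

# Appendices

Assumptions 3.1 are in force throughout. We omit the layer index when only one layer is involved.

## A Kernel bounds and aliasing

**Lemma A.1.** *For continuous $u$, we have $\|\mathcal Ku\|_\infty\le M\|u\|_2$ and $\|\mathcal K^Nu\|_\infty\le M\|u\|_\infty$. Every layer, continuum or discretized, is $2BM$-Lipschitz in the uniform norm.*

*Proof.* For any vectors $z_k$, Cauchy–Schwarz, (A5) and the inclusion $[[K]]\subset[[N]]$ give

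$$
\Big\|\sum_{k\in[[K]]^d}P^{(k)}z_k\,e_k\Big\|_\infty\le M\Big(\sum_{k\in[[N]]^d}|z_k|^2\Big)^{1/2}. \tag{A.1}
$$

Take $z_k=\widehat u(k)$ and use Parseval, or take $z_k=\mathsf{DFT}(u)(k)$ and use (2.1). The last claim follows because $\|W\|_{\rm op}\le M$ and $\sigma$ is $B$-Lipschitz. ∎

**Lemma A.2.** *Let $\alpha=\pi^{-s}(dZ)^{1/2}$. For $v\in C^s$,*

$$
\Big(\sum_{k\in[[N]]^d}|\mathsf{DFT}(v)(k)-\widehat v(k)|^2\Big)^{1/2}\le Z^{1/2}(2/N)^s|v|_s\le\alpha N^{-s}\Lambda(v)^s .
$$

*Proof.* Since $|k|_\infty^{2s}\le\sum_\nu k_\nu^{2s}$, Parseval and (2.2) give

$$
(2\pi)^{2s}|v|_s^2\le\sum_\nu\|\partial_\nu^sv\|_2^2\le d\,\Lambda(v)^{2s}.
$$

This is the second inequality.

For the first, insert the Fourier series of $v$ into the grid average to get $\mathsf{DFT}(v)(k)=\sum_{\ell\in\mathbb Z^d}\widehat v(k+\ell N)$. If $k\in[[N]]^d$ and $\ell\neq0$, then $|k+\ell N|_\infty\ge N|\ell|_\infty/2$. By Cauchy–Schwarz,

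$$
|\mathsf{DFT}(v)(k)-\widehat v(k)|^2\le Z\,(2/N)^{2s}\sum_{\ell\ne0}|k+\ell N|_\infty^{2s}\,|\widehat v(k+\ell N)|^2 .
$$

Now sum over $k\in[[N]]^d$. No frequency $k+\ell N$ occurs twice. ∎

## B Proofs of the regularity lemmas

*Proof of Lemma 3.5.* Let $f=Wv+\mathcal Kv+b$. Both $f$ and $\mathsf Lv=\sigma\circ f$ are $C^s$. Fix a point $x$ and a coordinate derivative $\partial=\partial_\nu$, and put $\lambda=M(\rho_v(x)+\Lambda(v))$. Since $\mathcal K$ commutes with $\partial$, Lemma A.1 and (2.2) give, for $1\le j\le s$,

$$
|\partial^jf(x)|\le M|\partial^jv(x)|+M\|\partial^jv\|_2\le M\big(\rho_v(x)^j+\Lambda(v)^j\big)\le\lambda^j .
$$

Next, $\partial^j(\sigma\circ f)$ is a sum of at most $j!$ terms, counted with repetition, of the form

$$
D^r\sigma(f)[\partial^{j_1}f,\dots,\partial^{j_r}f],\qquad j_1,\dots,j_r\ge1,\quad j_1+\dots+j_r=j .
$$

Indeed, this holds for $j=1$, and differentiating one such term produces $r+1\le j+1$ terms of the next order. By (A1), each term has norm at most $B\lambda^{j_1}\cdots\lambda^{j_r}=B\lambda^j$ at $x$. Hence

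$$
|\partial^j(\mathsf Lv)(x)|\le j!\,B\lambda^j\le(sB\lambda)^j,
$$

and so $\rho_{\mathsf Lv}(x)\le sB\lambda$. Taking $L^{2s}$ norms gives the bound on $\Lambda(\mathsf Lv)$. ∎

*Proof of Lemma 3.6.* Bounding the maximum in $\rho_a$ by a sum gives $\Lambda(a)\le\sum_{\nu,j}\|\partial_\nu^ja\|_{2s/j}^{1/j}$. As $y^{1/j}\le1+y$ for $y\ge0$, it suffices to show that $\|g\|_p\le c|a|_s$, where $g=\partial_\nu^ja$ and $p=2s/j$.

For $j=s$ this follows from Parseval. For $1\le j<s$, write $g=\sum_{m\ge0}g_m$, where $g_m$ contains the frequencies with $2^m\le|k|_\infty<2^{m+1}$. There are at most $2^{(m+2)d}$ of these, so Parseval and Cauchy–Schwarz give

$$
\|g_m\|_2\le c\,2^{-m(s-j)}|a|_s,\qquad\|g_m\|_\infty\le c\,2^{md/2}\|g_m\|_2 .
$$

From $\int|g_m|^p\le\|g_m\|_\infty^{p-2}\|g_m\|_2^2$ we obtain

$$
\|g_m\|_p\le\|g_m\|_\infty^{1-j/s}\|g_m\|_2^{j/s}\le c\,2^{-m(s-j)(1-\frac d{2s})}|a|_s .
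$$

Since $s>d/2$, the right side is summable in $m$. ∎

## C Proof of Theorem 3.2

Suppose first that $a$ is a trigonometric polynomial, and put $G=(2sBM)^s\ge2BM$. Lemma 3.5, applied to the lifting and then to $t$ layers, shows that $v_t\in C^s$ and

$$
\Lambda(v_t)^s\le G^{t+1}\Lambda(a)^s. \tag{C.1}
$$

Let $E_t=\|v_t-v_t^N\|_\infty$, so that $E_0=0$. Inequality (A.1) and Lemma A.2 give $\|(\mathcal K_t-\mathcal K_t^N)v_t\|_\infty\le M\alpha N^{-s}\Lambda(v_t)^s$. Together with Lemma A.1, this yields

$$
\begin{aligned}
E_{t+1}&\le\|\mathsf L_tv_t-\mathsf L_t^Nv_t\|_\infty+\|\mathsf L_t^Nv_t-\mathsf L_t^Nv_t^N\|_\infty\\
&\le BM\alpha N^{-s}\Lambda(v_t)^s+2BM\,E_t\\
&\le G\big(\alpha\,G^{t+1}\Lambda(a)^sN^{-s}+E_t\big).
\end{aligned}
$$

By induction,

$$
E_t\le\alpha\,t\,G^{t+1}\Lambda(a)^sN^{-s}, \tag{C.2}
$$

and Lemma 3.6 turns this into (3.1).

For general $a\in H^s$, let $a_n=\sum_{|k|_\infty\le n}\widehat a(k)e_k$. Then $\|a_n\|_{H^s}\le\|a\|_{H^s}$, and $a_n\to a$ uniformly. By Lemma A.1, $v_t(a_n)\to v_t(a)$ and $v_t^N(a_n)\to v_t^N(a)$ uniformly, so (3.1) passes to the limit. Finally, (3.2) follows from (3.1) and (2.1). ∎

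## D Proof of Theorem 3.3

Again let $a$ first be a trigonometric polynomial, and write

$$
v_t-p_t^N=\sum_{k\notin[[N]]^d}\widehat v_t(k)e_k+\sum_{k\in[[N]]^d}\big(\widehat v_t(k)-\mathsf{DFT}(v_t)(k)\big)e_k+\sum_{k\in[[N]]^d}\mathsf{DFT}(v_t-v_t^N)(k)\,e_k .
$$

In the first sum $|k|_\infty\ge N/2$, so its $L^2$ norm is at most $(2/N)^s|v_t|_s$. Since $Z\ge1$, Lemma A.2 bounds the norm of each of the first two sums by $\alpha N^{-s}\Lambda(v_t)^s$. The third has norm at most $E_t$ by (2.1). Therefore (C.1) and (C.2) give

$$
\|v_t-p_t^N\|_2\le\alpha\,(t+2)\,G^{t+1}\Lambda(a)^sN^{-s},
$$

and Lemma 3.6 gives the stated bound. It extends to all $a\in H^s$ by the approximation used in Appendix C, because $p_t^N$ depends linearly on the finitely many grid values of $v_t^N$. ∎
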